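\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\EI}{EI}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Sharp Complexity Lower Bound for TREGO\\ with a Fixed Mat\'ern Prior in Dimension $n>2\nu>4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
TREGO combines the global steps of Efficient Global Optimization (EGO) with trust-region steps governed by a sufficient decrease condition. Its original analysis gives no convergence rate. We determine the best rate that any fixed tuning of the method can guarantee. The setting is a fixed Mat\'ern prior of smoothness $\nu>2$, exact maximization of the expected improvement, a quadratic forcing function, and objectives on $[0,1]^n$ taken from a ball of the reproducing kernel Hilbert space. If $n>2\nu$, every tuning needs at least of order $\eps^{-2n/(n+\nu)}$ evaluations, in the worst case, before one of its iterates is $\eps$-stationary. If $n=2\nu$, the same holds with an arbitrarily small loss in the exponent. A matching upper bound holds, in every dimension, once the number of local steps per iteration exceeds an explicit constant. The hard objective is a self-similar valley, modeled on Whitney's counterexample to Sard's theorem, that lies in a ball which the global steps do not enter. For $n\ge2\nu$, a well-tuned TREGO is thus polynomially faster than EGO in the worst case, and we show that it is polynomially slower than a simple interpolation method.
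\end{abstract}

\section{Introduction}

Bayesian optimization minimizes an expensive function by evaluating it where a Gaussian process (GP) model finds this most useful. Its standard form is EGO~\cite{jones}, which maximizes the expected improvement (EI). As the dimension grows, EGO tends to spend its budget on exploration, and several methods counter this with trust regions~\cite{trego,turbo,trike}. Among them, the TREGO algorithm of Diouane, Picheny, Le Riche and Scotto Di Perrotolo~\cite{trego} has two distinctive features. It keeps the global EGO steps, and it accepts a new iterate only if the objective decreases by an amount $\rho(\sigma)$ tied to the size $\sigma$ of the trust region.

We consider the problem
\[
\min_{x\in\Omega}f(x),\qquad \Omega=[0,1]^n,
\]
where $f$ is observed without noise. The analysis in~\cite{trego} shows that the trust region shrinks to zero and that, for locally Lipschitz $f$, the Clarke derivative is nonnegative along certain limit directions. It leaves open how many evaluations are needed to reach an $\eps$-stationary iterate. The two ingredients of TREGO suggest different answers. Direct search with sufficient decrease needs $O(\eps^{-2})$ evaluations on smooth functions~\cite{vicente}, while global search is governed by the ratio of smoothness to dimension~\cite{bull}.

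This paper answers the question in a setting that favors the algorithm. The prior is a fixed Mat\'ern GP with smoothness $\nu>2$, the objective lies in a ball of its reproducing kernel Hilbert space (RKHS), EI is maximized exactly, and $\rho$ is quadratic. (The experiments of~\cite{trego} use $\nu=5/2$ and $\rho(\sigma)=\sigma^2$, but they estimate the hyperparameters.) The dimension and the parameters of TREGO are fixed as $\eps\to0$. We prove the following.
\begin{itemize}
\item If $n>2\nu$, then for every choice of the parameters the worst-case number of evaluations is at least of order $\eps^{-2n/(n+\nu)}$. If $n=2\nu$, this holds up to an arbitrarily small loss in the exponent (Theorem~\ref{thm:lower}).
\item If the number of local steps per iteration exceeds an explicit function of $n$ and $\nu$, then $O(\eps^{-2n/(n+\nu)})$ evaluations suffice, in every dimension (Theorem~\ref{thm:upper}).
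\item EGO needs at least of order $\eps^{-n/(\nu-1)}$ evaluations, and another deterministic method needs only $O(\eps^{-\frac{\nu}{\nu-1}\frac{n}{n+\nu}})$ (Section~\ref{sec:compare}). The lower bound is therefore a property of TREGO and not of the problem class.
\end{itemize}

The exponent involves both phases. After $T$ iterations, the global phase has reduced the optimality gap to about $T^{-\nu/n}$. The local phase removes about $\eps^2$ of this gap per iteration, and the balance $T\eps^2=T^{-\nu/n}$ gives the result. The main work is to make both estimates tight on the same objective. This requires a valley of slope $\eps$ and length $T\eps$, folded into a ball of radius about $T^{-1/n}$ with bounded RKHS norm. It also requires a proof that neither the global nor the local EI steps find a shortcut.

Section~\ref{sec:ego} collects the properties of the GP model that we need. Section~\ref{sec:trego} recalls TREGO, defines its complexity and discusses related work. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and the lower bound. Section~\ref{sec:compare} compares TREGO with other methods, and Section~\ref{sec:conc} lists what remains open. Throughout, $\|\cdot\|$ is the Euclidean norm and $B(x,r)$ is a closed ball. The letter $C$ denotes positive constants that may depend on the dimension, the kernel, the radius of the RKHS ball, the initial design and the parameters, but not on $\eps$ or $f$. We write $a\asymp b$ when $a/C\le b\le Ca$.

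\section{Efficient Global Optimization with a Mat\'ern Prior}\label{sec:ego}

The GP has mean zero. Its covariance $c(x,x')$ is a Mat\'ern function of $\|\Theta(x-x')\|$ with smoothness $\nu>2$, where the variance and the invertible matrix $\Theta$ are fixed. The RKHS $\Hc$ of $c$ is the Sobolev space $H^{\nu+n/2}(\R^n)$, with an equivalent norm~\cite[Chapter~10]{wendland}:
\[
\|g\|_\Hc^2\asymp\int_{\R^n}(1+\|\xi\|^2)^{\nu+n/2}\,|\widehat g(\xi)|^2\,d\xi .
\]
Since $\nu>2$, each $g\in\Hc$ is of class $C^2$, and its derivatives of order $0$, $1$ and $2$ are bounded by $C\|g\|_\Hc$. We fix $R>0$ and consider objectives with $\|f\|_\Hc\le R$.

Let $\Dc_t$ be the design after $t$ evaluations, and let $f_{\min}$ be the least value of $f$ on it. The posterior mean $m_t$ is the orthogonal projection of $f$ onto the span of $\{c(\cdot,x):x\in\Dc_t\}$. The posterior standard deviation $s_t(x)$ is the distance from $c(\cdot,x)$ to this span. Hence
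\begin{equation}\label{eq:power}
s_t(x)=\max\{|g(x)|:\ \|g\|_\Hc\le1,\ g=0\text{ on }\Dc_t\},\qquad |f-m_t|\le Rs_t .
\end{equation}
Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $\tau(u)=u\Phi(u)+\phi(u)$. This function is positive and increasing, and $u_+\le\tau(u)\le u_++1$. The expected improvement and the true improvement are
\[
\EI_t(x)=s_t(x)\,\tau\!\left(\frac{f_{\min}-m_t(x)}{s_t(x)}\right),\qquad I_t(x)=(f_{\min}-f(x))_+ ,
\]
with $\EI_t=0$ on $\Dc_t$. EGO repeatedly evaluates $f$ at a maximizer of $\EI_t$ over $\Omega$. The first lemma is due to Bull~\cite{bull}.

\begin{lemma}\label{lem:bull}
With $\kappa=\tau(-R)/(R+\tau(-R))$, one has $\kappa I_t\le\EI_t\le I_t+(R+1)s_t$. In particular, if $z$ maximizes $\EI_t$ over a set containing $y$, then
\begin{equation}\label{eq:step}
\kappa I_t(y)\le I_t(z)+(R+1)s_t(z).
\end{equation}
\end{lemma}
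\begin{proof}
The upper bound follows from~\eqref{eq:power} and $\tau(u)\le u_++1$. Where $I_t>0$, \eqref{eq:power} gives both $\EI_t\ge I_t-Rs_t$ and $\EI_t\ge\tau(-R)s_t$. Eliminating $s_t$ gives the lower bound.
\end{proof}

The next lemma gathers standard facts on Sobolev spaces. Let $\Pi$ be the space of polynomials of degree at most $\lfloor\nu\rfloor$, and let $N=\binom{n+\lfloor\nu\rfloor}{n}$ be its dimension.

\begin{lemma}\label{lem:sob}
\textup{(a)} For each ball $B$ of radius $r$ there is a bounded linear map $P_B:\Hc\to\Pi$ such that
\[
\sup_B|g-P_Bg|+r\sup_B\|\nabla(g-P_Bg)\|\le Cr^\nu\|g\|_\Hc .
\]
\textup{(b)} Let $r\le1$. If $g$ is smooth, has a support of volume at most $mr^n$, and satisfies $|\partial^\alpha g|\le ar^{-|\alpha|}$ for $|\alpha|\le\lceil\nu+n/2\rceil$, then $\|g\|_\Hc\le Ca\,m^{1/2}r^{-\nu}$.

\noindent\textup{(c)} If $r\le1$ and $O$ is orthogonal, then $\|g(O(\cdot-x)/r)\|_\Hc\le Cr^{-\nu}\|g\|_\Hc$.
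\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality, the integral of $\|\xi\|^j|\widehat g(\xi)|$ is at most $Cr^{\nu-j}\|g\|_\Hc$ in two cases: over $\{\|\xi\|>1/r\}$ when $j<\nu$, and over $\{\|\xi\|\le1/r\}$ when $j>\nu$. Split $g$ into the corresponding high and low frequency parts. Let $P_Bg$ be the Taylor polynomial of the low frequency part at the center of $B$. Taking $j=0,1$ for the first part and $j=\lfloor\nu\rfloor+1$ for the second proves (a). Parts (b) and (c) follow from Plancherel's theorem and $1+\|\xi\|^2\le r^{-2}(1+r^2\|\xi\|^2)$.
\end{proof}

We also need to know that the model cannot be uncertain at many of the evaluated points. The proof uses the volume argument of greedy approximation~\cite{devore}. Part (a) is known from that literature~\cite{wenzel}, and part (b) applies the argument to difference quotients.

\begin{lemma}\label{lem:var}
Let $t_1<\dots<t_m$, and let $z_i\in\Omega$ be the point of evaluation number $t_i+1$.

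\noindent\textup{(a)} One has $\min_i s_{t_i}(z_i)\le Cm^{-\nu/n}$.

\noindent\textup{(b)} Let $y_i\in\Dc_{t_i}$ and $\delta_i>0$ satisfy $\|z_i-y_i\|\le\delta_i$. If $m>N$ and all the $y_i$ and $z_i$ lie in one ball $B$ of radius $r$, then
\[
\min_i\frac{s_{t_i}(z_i)}{\delta_i}\le C\sqrt m\;r^{(\nu-1)(1-N/m)} .
\]
The constants do not depend on $m$ or $r$.
\end{lemma}
\begin{proof}
Given $g_1,\dots,g_m\in\Hc$, let $\varsigma_1\ge\dots\ge\varsigma_m$ be the singular values of the map $\R^m\to\Hc$ that sends the $i$th basis vector to $g_i$. Computing the Gram determinant in two ways gives
\begin{equation}\label{eq:gram}
\prod_{i}\dist\big(g_i,\operatorname{span}(g_1,\dots,g_{i-1})\big)=\prod_i\varsigma_i .
\end{equation}
If every $g_i$ is within $b$ of a subspace of dimension at most $j$, then the Eckart--Young theorem gives $\sum_{i>j}\varsigma_i^2\le mb^2$. We identify elements of $\Hc$ with linear functionals.

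For (a), take $g_i=c(\cdot,z_i)$. The $i$th distance in~\eqref{eq:gram} is at least $s_{t_i}(z_i)$. For $j\ge N$, divide $\Omega$ into $\lfloor(j/N)^{1/n}\rfloor^n$ equal cubes and apply Lemma~\ref{lem:sob}(a) around each cube. This shows that all evaluation functionals on $\Omega$ are within $C(j+1)^{-\nu/n}$ of a subspace of dimension at most $j$. For $j<N$ the zero subspace has the same property. Taking $j=\lfloor i/2\rfloor$ gives $\varsigma_i\le Cm^{1/2}i^{-1/2-\nu/n}$. Since $m!\ge(m/e)^m$, the geometric mean of the $\varsigma_i$ is at most $Cm^{-\nu/n}$.

For (b), take $g_i=(c(\cdot,z_i)-c(\cdot,y_i))/\delta_i$. The $i$th distance in~\eqref{eq:gram} is at least $s_{t_i}(z_i)/\delta_i$, and $\|g_i\|_\Hc\le C$. By Lemma~\ref{lem:sob}(a), $g_i$ is within $Cr^{\nu-1}$ of the functional $g\mapsto(P_Bg(z_i)-P_Bg(y_i))/\delta_i$. These functionals span a space of dimension at most $N$. Thus $\varsigma_i\le C\sqrt m$ for $i\le N$ and $\varsigma_i\le C\sqrt m\,r^{\nu-1}$ for $i>N$. Take geometric means again.
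\end{proof}

\section{The TREGO Algorithm and Its Complexity}\label{sec:trego}

\subsection{The algorithm}

We follow Algorithm~1 of~\cite{trego}, with EI in both phases. The parameters are integers $G,L\ge1$ and real numbers $0<\beta<1<\gamma$, $0<d_{\min}<d_{\max}$, $\sigma_0>0$ and $\rho_0>0$. The forcing function is $\rho(\sigma)=\rho_0\sigma^2$. The initial design is any fixed set of $t_0\ge1$ interior points of $\Omega$, and $x_0^*$ is one of them. Iteration $k$ proceeds as follows, with the model updated after each evaluation.
\begin{enumerate}
\item \emph{Global phase.} Repeat $G$ times: evaluate $f$ at a maximizer of $\EI_t$ over $\Omega$.
\item \emph{Local phase.} If $f_{\min}>f(x_k^*)-\rho(\sigma_k)$, repeat $L$ times: evaluate $f$ at a maximizer of $\EI_t$ over
\[
\Omega_k=\{x\in\Omega:\ d_{\min}\sigma_k\le\|x-x_k^*\|\le d_{\max}\sigma_k\}.
\]
This phase is skipped if $\Omega_k$ is empty.
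\item \emph{Update.} If now $f_{\min}\le f(x_k^*)-\rho(\sigma_k)$, the iteration is successful: $x_{k+1}^*$ is a best point of the design and $\sigma_{k+1}=\gamma\sigma_k$. Otherwise $x_{k+1}^*=x_k^*$ and $\sigma_{k+1}=\beta\sigma_k$.
\end{enumerate}
The choice of $x_0^*$ and all ties are settled by an arbitrary deterministic rule that uses only past observations.

\subsection{The complexity measure}

Stationarity on $\Omega$ is measured in the usual way~\cite{cgtbook}, by
\[
\chi(x)=\max\{-\nabla f(x)^\top v:\ x+v\in\Omega,\ \|v\|\le1\}.
\]

\begin{definition}
A point $x$ is $\eps$-stationary if $\chi(x)\le\eps$. Let $k_\eps(f)$ be the first index $k$ for which $x_k^*$ is $\eps$-stationary. The complexity of TREGO is $K(\eps)=\sup\{k_\eps(f):\|f\|_\Hc\le R\}$.
\end{definition}

An iteration costs between $G$ and $G+L$ evaluations, so $K(\eps)$ also counts evaluations up to a constant factor. The definition concerns the iterates $x_k^*$, which are the points that TREGO can return. A rejected trial point that falls on a flat part of $f$ does not count.

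\subsection{Related work}

\paragraph{Expected improvement.} Vazquez and Bect~\cite{vb} proved the consistency of EGO on the RKHS for kernels of finite smoothness. Bull~\cite{bull} showed that the minimax optimality gap after $t$ evaluations is of order $t^{-\nu/n}$. His lower bound hides a small bump from the algorithm, which does not prevent it from returning a stationary point. Other negative results concern inconsistency~\cite{bull,yarotsky} and cumulative regret~\cite{wang}.

\paragraph{Local Bayesian optimization.} Wu et al.~\cite{wu} proved an $O(\eps^{-2})$ bound, for exact observations of RKHS objectives, for a method that estimates gradients with a GP. Von Rohr, Vernade and Fiedler~\cite{rohr} extend that analysis to noisy observations. LAGO~\cite{lago} couples Bayesian optimization with a quadratic-model trust-region method and inherits the convergence of the latter. We know of no published lower bound on the time that TREGO takes to reach a stationary iterate.

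\paragraph{Stationary points in fixed dimension.} The balance between a global warm start and local descent is due to Vavasis~\cite{vavasis}, who obtained $O(\eps^{-2n/(n+2)})$ for functions with Lipschitz gradient. Bubeck and Mikulincer~\cite{bm} improved this bound. Theorem~\ref{thm:upper} shows that TREGO with enough local steps finds such a balance without knowing $\eps$. Recent papers~\cite{fixed1,fixed2} use recursive constructions to prove fixed-dimensional lower bounds for general algorithms, on functions with Lipschitz or H\"older gradient. Our class is smoother, and Proposition~\ref{prop:fast} shows that no bound valid for all algorithms can yield Theorem~\ref{thm:lower}. Slow examples for specific descent methods were built by Cartis, Gould and Toint~\cite{cgt}, on unbounded domains. The idea of a function that drops along a self-similar arc while its gradient there is negligible is Whitney's~\cite{whitney}.

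\section{An Upper Bound}\label{sec:upper}

We first bound the optimality gap. Let $\Delta_k$ be the value of $f_{\min}-\min_\Omega f$ at the start of iteration $k$. The next lemma only combines the known Lemmas~\ref{lem:bull} and~\ref{lem:var}(a). Its proof also applies to EGO, with one evaluation per iteration.

\begin{lemma}\label{lem:gap}
For all $k\ge1$, one has $\Delta_k\le Ck^{-\nu/n}$.
\end{lemma}
\begin{proof}
Consider the first global step of each of the iterations $k,\dots,2k-1$. The true improvements of these $k$ steps sum to at most $\Delta_k$, so at least $k/2$ of them are at most $2\Delta_k/k$. By Lemma~\ref{lem:var}(a), one of the latter steps has posterior standard deviation at most $Ck^{-\nu/n}$. Apply~\eqref{eq:step} to that step, with $y$ a global minimizer. This gives
\[
\Delta_{2k}\le C\big(\Delta_k/k+k^{-\nu/n}\big).
\]
The numbers $a_j=2^{j\nu/n}\Delta_{2^j}$ therefore satisfy $a_0\le C$ and $a_{j+1}\le C2^{-j}a_j+C$, so they are bounded. The claim follows since $\Delta_k$ is nonincreasing.
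\end{proof}

Next, a long enough local phase cannot fail when the trust region is small.

\begin{lemma}\label{lem:success}
Let $L>N(\nu-1)/(\nu-2)$. There is a constant $a>0$ such that, for all small $\eps$, every iteration with $\chi(x_k^*)>\eps$ and $\sigma_k\le a\eps$ is successful.
\end{lemma}
\begin{proof}
Write $x=x_k^*$ and $\delta=d_{\max}\sigma_k$. Let $v$ attain the maximum that defines $\chi(x)$. Since $\nabla f$ is bounded, $\eps/C\le\|v\|\le1$. For $a$ small, we have $\delta\le\min\{\eps,\|v\|\}$ and $\rho(\sigma_k)\le\kappa\eps\delta/4$. The point $y=x+\delta v/\|v\|$ then lies in $\Omega_k$ and, again for $a$ small,
\[
f(y)\le f(x)-\eps\delta+C\delta^2\le f(x)-\tfrac34\eps\delta .
\]
Suppose that the iteration fails. Then the local phase is run, and all observed values exceed $f(x)-\kappa\eps\delta/4$. At each local step $z$ we thus have $I_t(y)\ge\eps\delta/2$ and $I_t(z)\le\kappa\eps\delta/4$. By~\eqref{eq:step}, $s_t(z)/\delta\ge\kappa\eps/(4R+4)$. Lemma~\ref{lem:var}(b), with $m=L$, $y_i=x$ and $r=\eps$, gives
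\[
\eps\le C\eps^{(\nu-1)(1-N/L)} .
\]
The exponent on the right exceeds $1$, so this is false for small $\eps$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\nu>2$, $n\ge1$ and $L>N(\nu-1)/(\nu-2)$. In the setting of Sections~\ref{sec:ego} and~\ref{sec:trego}, one has $K(\eps)\le C\eps^{-2n/(n+\nu)}$ for all small $\eps$.
\end{theorem}
\begin{proof}
Suppose that $\chi(x_k^*)>\eps$ for all $k<2T$, where $T\ge1$ is an integer. By Lemma~\ref{lem:success}, $\sigma_k\ge\beta a\eps$ for all $k\le2T$ when $\eps$ is small. Also $\sigma_k\le C$, because a success requires $\rho(\sigma_k)\le2\sup|f|$.

Let $S$ be the number of successes among the iterations $T,\dots,2T-1$. After the first of them, the iterate is within $\Delta_T$ of optimal in value. Each later one gains at least $\rho(\beta a\eps)$. Hence $S\le1+C\Delta_T\eps^{-2}$. From $\sigma_{2T}=\sigma_T\gamma^S\beta^{T-S}$ we get $T-S\le CS+C\log(1/\eps)$. Lemma~\ref{lem:gap} now gives
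\[
T\le CT^{-\nu/n}\eps^{-2}+C\log(1/\eps),
\]
and so $T\le C\eps^{-2n/(n+\nu)}$.
\end{proof}

For $\nu=5/2$, the condition on the local phase reads $L>\frac32(n+1)(n+2)$.

\section{The Lower Bound}\label{sec:lower}

In this section $L\ge1$ is arbitrary. We first find a ball that the global steps avoid. We then build a long valley that fits in this ball, and finally show that the local steps follow it.

\subsection{A ball that the global phase does not enter}

\begin{lemma}\label{lem:ball}
There is a constant $\theta\in(0,1)$ with the following property. Suppose that $x_0\in\Dc_t$, $B(x_0,h)\subset\Omega$, $t\le h^{-n}$, $\|f\|_\Hc\le R$ and $\sup|f|\le\theta h^\nu$. Then no maximizer of $\EI_t$ over $\Omega$ lies in $B(x_0,\theta h)$.
\end{lemma}
\begin{proof}
Let $\bar s=s_t(\bar x)$ be the maximum of $s_t$ on $\Omega$. Divide $\Omega$ into $(\lfloor1/h\rfloor+1)^n>t$ equal cubes. One of them has no design point in its interior. Using a bump supported there in~\eqref{eq:power}, we obtain $\bar s\ge h^\nu/C$ from Lemma~\ref{lem:sob}(c).

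Let $g$ vanish on $\Dc_t$, with $\|g\|_\Hc\le1$, and put $B=B(x_0,h)$. On $B$ we have $|g|\le\bar s$, and so $|P_Bg|\le C\bar s$ by Lemma~\ref{lem:sob}(a). All norms on $\Pi$ are equivalent, so after rescaling $\|\nabla P_Bg\|\le C\bar s/h$ on $B$. Hence $\|\nabla g\|\le C\bar s/h$ on $B$. Since $g(x_0)=0$, \eqref{eq:power} gives $s_t\le C\theta\bar s$ on $B(x_0,\theta h)$. On that ball, Lemma~\ref{lem:bull} then yields
\[
\EI_t\le2\theta h^\nu+C\theta\bar s\le C\theta\bar s,
\]
with $C$ independent of $\theta$. On the other hand, for small $\theta$,
\[
f_{\min}-m_t(\bar x)\ge-2\theta h^\nu-R\bar s\ge-(R+1)\bar s .
\]
Thus $\EI_t(\bar x)\ge\tau(-R-1)\bar s$, which exceeds $C\theta\bar s$ when $\theta$ is small.
\end{proof}

\subsection{A self-similar valley}

For the rest of Section~\ref{sec:lower} we assume $n\ge2\nu$, so that $n\ge5$. We put $\eta=0$ if $n>2\nu$, and we fix any $\eta\in(0,1)$ if $n=2\nu$. Constants may depend on $\eta$.

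Given an oriented curve with a marked starting point, $d(x)$ denotes the distance from $x$ to the curve and $\pi(x)$ the nearest point on it. We write $U(x)$ for the signed arc length from the starting point to $\pi(x)$. The first basis vector of $\R^n$ is $e_1$, and the first coordinate of $x$ is $x^{(1)}$.

\begin{proposition}\label{prop:valley}
Fix $A\ge2n$ and $\Lambda\ge1$. For each $J\ge1$ there are a smooth embedded curve with starting point $0$, a function $F_J\in C_c^\infty(\R^n)$, a width $w_J$ and a length $\ell_J$ such that
\begin{equation}\label{eq:sizes}
\ell_J\uparrow\infty,\qquad \ell_{J+1}\le C\ell_J,\qquad w_J\to0,\qquad w_J\ell_J\ge1/C,\qquad \|F_J\|_\Hc\le C\ell_J^{1+\eta},
\end{equation}
where $C$ may depend on $A$ and $\Lambda$ but not on $J$, and such that the following hold.
\begin{enumerate}
\item[\textup{(V1)}] On $\{d<4w_J\}$, the map $\pi$ is well defined and smooth, $\frac12\le\|\nabla U\|\le2$, and $\nabla U(x)$ is orthogonal to $x-\pi(x)$.
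\item[\textup{(V2)}] $F_J=-U+\Lambda d^2/w_J$ at all points within $w_J$ of the part of the curve where $0\le U\le\ell_J$.
\item[\textup{(V3)}] $F_J$ vanishes outside the union of $B(Ae_1,n)$ and the $2w_J$-neighborhood of the segment $[0,Ae_1]$.
\item[\textup{(V4)}] If $\|x\|\le1$ and $F_J(x)<0$, then $d(x)\le2w_J$, $\Lambda d(x)^2/w_J<U(x)\le\|x\|$ and $F_J(x)\ge-\|x\|$.
\end{enumerate}
\end{proposition}

By (V2), the valley has depth at least $\ell_J$. For $n>2\nu$, its norm is therefore only a constant times its depth, however tightly it is folded.

\begin{proof}
We build the valley with starting point $-Ae_1$ and translate it at the end.

\emph{Step 1: the generator.} Let $Q=[0,1]\times[-\frac12,\frac12]^{n-1}$. For small $\lambda>0$, the interior of $Q$ contains $M\ge c_n\lambda^{-n}$ disjoint closed cubes $Q_i=S_i(Q)$, where $S_i(x)=o_i+\lambda x$ and $c_n>0$ depends only on $n$. Put
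\[
q=(M\lambda^{2\nu})^{-1/2}\le c_n^{-1/2}\lambda^{(n-2\nu)/2}.
\]
Fix $\lambda$ so small that $M\lambda^3\ge1$ and $q<(M\lambda)^\eta$. This is possible because $n\ge5$ and, as $\lambda\to0$, either $q\to0$, or $\eta>0$, $q$ stays bounded and $M\lambda\to\infty$. In both cases,
\begin{equation}\label{eq:q}
\sum_{j=0}^Jq^j\le C(M\lambda)^{\eta J}.
\end{equation}

Choose a smooth embedded curve $\Gamma_1$ with the following properties. It coincides with the line $\R e_1$ outside a compact subset of the interior of $Q$. It passes through $Q_1,\dots,Q_M$ in this order. In a neighborhood of $Q_i$ it coincides with the line $S_i(\R e_1)$, traversed in the direction $e_1$. Such a curve exists because $n\ge3$: disjoint polygonal connections can be drawn one after another without disconnecting the free space, and their corners can then be rounded. Removing the cubes leaves $M+1$ arcs, numbered $0,\dots,M$ along the curve. Parametrize $\Gamma_1$ by arc length, so that the parameter equals $x^{(1)}$ on the incoming ray. On the outgoing ray it equals $x^{(1)}+E_1$, where $E_1\ge M\lambda-1>0$.

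Let $\zeta$ be a smooth function of $x^{(1)}$ alone, equal to $0$ for $x^{(1)}\le\frac14$ and to $1$ for $x^{(1)}\ge\frac34$. Choose $u_1,X\in C^\infty(\R^n)$ as follows.
\begin{itemize}
\item Near the closure of $\R^n\setminus Q$: $u_1=x^{(1)}+E_1\zeta$ and $X=M\zeta$.
\item Near $Q_i$: $u_1-x^{(1)}$ is constant and $X=i-1+\zeta\circ S_i^{-1}$.
\item Near $\Gamma_1$: $u_1$ is the parameter of the nearest point of $\Gamma_1$.
\item Near the closure of the $i$th arc: $X=i$.
\end{itemize}
These prescriptions agree near the intersections of the closed sets involved, so a partition of unity produces $u_1$ and $X$. The functions $p_1=u_1-x^{(1)}-E_1\zeta$ and $Y=X-M\zeta$ are supported in the interior of $Q$.

\emph{Step 2: the recursion.} Obtain $\Gamma_{J+1}$ from $\Gamma_1$ by replacing each segment $\Gamma_1\cap Q_i$ with $S_i(\Gamma_J\cap Q)$. By induction, $\Gamma_J$ is smooth and embedded, and it coincides with $\R e_1$ outside a compact subset of the interior of $Q$. Define
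\[
E_{J+1}=E_1+M\lambda E_J,\qquad
p_{J+1}=p_1+\lambda E_JY+\lambda\sum_{i=1}^Mp_J\circ S_i^{-1},\qquad
u_J=x^{(1)}+E_J\zeta+p_J .
\]
Then $E_J\asymp(M\lambda)^J$, each $p_J$ is supported in $Q$, and
\begin{equation}\label{eq:rec}
u_{J+1}=u_1+\lambda E_JX+\lambda\sum_{i=1}^Mp_J\circ S_i^{-1}.
\end{equation}

We claim that there is $a>0$, independent of $J$, with the following property. For each $y\in\Gamma_J$ there is a map $S(x)=o+\lambda^jx$, with $0\le j<J$, such that
\begin{equation}\label{eq:local}
\Gamma_J=S(\Gamma_1)\quad\text{and}\quad u_J=\lambda^ju_1\circ S^{-1}+\text{const}\qquad\text{in }B(y,a\lambda^J).
\end{equation}
Take $a<1$ so small that the $2a$-neighborhoods of the $Q_i$ are disjoint and the descriptions of $\Gamma_1$, $u_1$ and $X$ near $Q_i$ hold in them. Require also that $X$ be constant on the $a$-neighborhood of each of the $M+1$ arcs. The claim is trivial for $J=1$. Assume it for $J$, and let $y\in\Gamma_{J+1}$. On the $2a$-neighborhood of $Q_i$ we have $\Gamma_{J+1}=S_i(\Gamma_J)$ and, by~\eqref{eq:rec}, $u_{J+1}=\lambda u_J\circ S_i^{-1}+\text{const}$. So if $y$ is within $a$ of $Q_i$, the claim follows from the induction hypothesis at $S_i^{-1}(y)$. Otherwise $B(y,a)$ misses all the cubes and $X$ is constant on it. In that ball $\Gamma_{J+1}=\Gamma_1$ and $u_{J+1}=u_1+\text{const}$, which proves the claim.

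By~\eqref{eq:local}, $u_J$ restricts to an arc length parameter on $\Gamma_J$. The arc from $-Ae_1$ to $e_1$ thus has length $\ell_J:=A+1+E_J$.

The curve $\Gamma_1$ is straight outside a compact set. Hence there is $a_1\in(0,a/9)$ such that, on the $4a_1$-neighborhood of $\Gamma_1$, the nearest point is unique and depends smoothly on $x$, $u_1$ is its parameter, $\frac12\le\|\nabla u_1\|\le2$, and each derivative of the squared distance is bounded. Put $w_J=a_1\lambda^J$, and let $d$, $\pi$ and $U$ refer to $\Gamma_J$. Near a point with $d<4w_J$, the nearest points of $\Gamma_J$ and of $S(\Gamma_1)$ lie in one ball of the form~\eqref{eq:local}, so they are the same. By scaling, we obtain
\begin{equation}\label{eq:tube}
U=u_J+A,\qquad \tfrac12\le\|\nabla U\|\le2,\qquad |\partial^\alpha(d^2)|\le C_\alpha w_J^{2-|\alpha|}\qquad\text{on }\{d<4w_J\}.
\end{equation}
Since $U$ is constant on the segment from $\pi(x)$ to $x$, this proves (V1). The first four statements of~\eqref{eq:sizes} hold because $w_J\asymp\lambda^J$, $\ell_J\asymp(M\lambda)^J$ and $M\lambda^2\ge1$.

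\emph{Step 3: the function.} Write $w=w_J$. Let $\psi$ be smooth, with $\psi(u)=u$ for $u\le4$ and $\psi(u)=0$ for $u\ge9$. Take two smooth cutoffs with values in $[0,1]$. The first, $\omega_0$, does not depend on $J$, equals $1$ within distance $1$ of $Q$, and is supported in $B(0,n)$. The second, $\omega_1$, equals $1$ within distance $w$ of $[-Ae_1,0]$, vanishes beyond distance $2w$, and satisfies $|\partial^\alpha\omega_1|\le C_\alpha w^{-|\alpha|}$. Set
\[
\omega=\omega_0+(1-\omega_0)\omega_1,\qquad F=\omega\cdot\big(-u_J-A+\Lambda w\,\psi(d^2/w^2)\big),
\]
and let $F_J=F(\cdot-Ae_1)$, with the curve translated in the same way. Properties (V2) and (V3) follow from~\eqref{eq:tube} and the choice of the cutoffs. Within distance $1$ of $-Ae_1$ we have $\omega=\omega_1$. Where it is nonzero, $d\le2w$, $U=x^{(1)}+A$ and $F=\omega_1\cdot(-U+\Lambda d^2/w)$. This gives (V4).

\emph{Step 4: the norm.} With $E_0=0$, unrolling the recursion gives
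\[
p_J=\sum_{j=0}^{J-1}\lambda^j\sum_{S}(p_1+\lambda E_{J-1-j}Y)\circ S^{-1},
\]
where the inner sum is over the $M^j$ compositions of $j$ of the maps $S_i$. For fixed $j$, the terms have disjoint supports. Apply Lemma~\ref{lem:sob}(b) with $r=\lambda^j$, $m=M^j$ and amplitude $C\lambda^j(M\lambda)^{J-j}$. The $j$th term of the outer sum then has norm at most
\[
C(M\lambda)^JM^{-j/2}\lambda^{-j\nu}\le C\ell_Jq^j .
\]
By~\eqref{eq:q}, $\|p_J\|_\Hc\le C\ell_J^{1+\eta}$. The same bound follows for $\omega_0(u_J+A)=\omega_0(x^{(1)}+A+E_J\zeta)+p_J$.

Two parts of $F$ remain, and we apply Lemma~\ref{lem:sob}(b) to both with $r=w$. The function $\Lambda w\,\omega\,\psi(d^2/w^2)$ has a support of volume at most $C\ell_Jw^{n-1}$. By~\eqref{eq:tube}, its norm is at most
\[
Cw\,(\ell_J/w)^{1/2}w^{-\nu}\le CM^{J/2}\lambda^{J(1-\nu)}\le C\ell_Jq^J .
\]
The function $(1-\omega_0)\omega_1(u_J+A)$ equals $(1-\omega_0)\omega_1(x^{(1)}+A)$ and has a support of volume at most $Cw^{n-1}$. Its norm is at most $Cw^{-\nu-1/2}$, which is at most $CM^{J/2}\lambda^{J(1-\nu)}$ because $M\lambda^3\ge1$. Using~\eqref{eq:q} once more completes the proof.
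\end{proof}

\subsection{The run of TREGO on the valley}

The valley has low walls between parts of different depth, so a method that stayed high on a wall could cross them. We have to show that TREGO stays near the floor. We also have to deal with its first iterations, in which the trust region is still large.

\begin{theorem}\label{thm:lower}
Let $\nu>2$ and $n\ge2\nu$. Let $\eta=0$ if $n>2\nu$, and let $\eta\in(0,1)$ be arbitrary if $n=2\nu$. In the setting of Sections~\ref{sec:ego} and~\ref{sec:trego}, for every fixed choice of the parameters, the initial design and the tie-breaking rule,
\[
K(\eps)\ge C^{-1}\eps^{-\frac{2n}{n+\nu}+\eta}\qquad\text{for all small }\eps .
\]
The objective that gives this bound depends on $\eps$ and can be taken in $C_c^\infty(\R^n)$.
\end{theorem}
\begin{proof}
\emph{Step 1: scaling.} Let $x_0$ be the point chosen as $x_0^*$ when all initial values are zero. Put
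\[
r_0=\tfrac12\dist(x_0,\partial\Omega),\qquad \mu=4\eps/r_0,\qquad T=\mu^{-2n/(n+\nu)},\qquad h=T^{-1/n},
\]
so that $h^\nu=\mu^2T$. For $x\in B(x_0,r_0)$ we have $\chi(x)\ge r_0\|\nabla f(x)\|$. Such a point is therefore not $\eps$-stationary if $\|\nabla f(x)\|\ge\mu/2$. Below, $\eps$ is small and $o(\cdot)$ refers to $\eps\to0$.

Let $A_0>2/d_{\min}$ and $A\ge2n$ be constants. They are fixed in Step~2 in terms of $n$, $L$, $\beta$, $d_{\min}$ and $d_{\max}$ only. Apply Proposition~\ref{prop:valley} with this $A$ and with
\[
\Lambda=\max\{16\,d_{\max}A_0,\ 4(R+4)/\kappa\}.
\]
Let $b=\theta h/(2A)$, with $\theta$ from Lemma~\ref{lem:ball}. For a unit vector $v$, choose an orthogonal matrix $O$ with $Ov=e_1$, and set
\[
f(x)=\mu b\,F_J\big(O(x-x_0)/b\big).
\]
By (V3), $f$ is supported in $B(x_0,\theta h)\subset B(x_0,r_0)$. By~\eqref{eq:sizes} and Lemma~\ref{lem:sob}(c),
\[
\|f\|_\Hc\le C\mu b^{1-\nu}\ell_J^{1+\eta},\qquad \sup|f|\le C\mu b\,\ell_J^{1+\eta}.
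\]
Take the largest $J$ with $\ell_J^{1+\eta}\le\theta_1b^{\nu-1}/\mu$, where the constant $\theta_1>0$ is so small that $\|f\|_\Hc\le R$ and $\sup|f|\le\theta h^\nu$. Since $b^{\nu-1}/\mu\asymp\mu^{-(n+2-\nu)/(n+\nu)}\to\infty$, we have $J\to\infty$ and $\ell_J^{1+\eta}\asymp b^{\nu-1}/\mu$.

From now on $d$, $\pi$ and $U$ refer to the rescaled curve, which starts at $x_0$. Its width and length are $w=bw_J$ and $\ell=b\ell_J$. We have $\mu/w\le C\mu\ell_J/b\le Cb^{\nu-2}$ and $\ell_J\le C/\mu$. Hence
\begin{equation}\label{eq:scales}
\mu=o(w),\qquad w=o(b),\qquad b=o(\ell),\qquad \ell/\mu\asymp T\ell_J^{-\eta}\ge T\mu^\eta/C .
\end{equation}
Put $C_0=\gamma^2d_{\max}^2/\rho_0$ and $C_1=2(1+\Lambda)C_0$. By~\eqref{eq:scales}, there is an integer $K_*\ge T\mu^\eta/C$ such that
\[
t_0+(G+L)K_*\le T,\qquad 4C_1\mu K_*\le\ell .
\]
We will show that, for a suitable $v$, none of $x_0^*,\dots,x_{K_*}^*$ is $\eps$-stationary. This proves the theorem. Only the iterations $k<K_*$ are considered below.

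We have $f(x_0)=0$ by (V2), and the other initial points lie outside the support of $f$. So all initial values are zero and $x_0^*=x_0$. By Lemma~\ref{lem:ball}, \emph{every global step returns the value zero}.

\emph{Step 2: the choice of $v$.} Run TREGO on the zero function. All its iterations fail, so $\sigma_k=\sigma_0\beta^k$. Let $k_0$ be the first index with $\sigma_0\beta^{k_0}\le A_0w$. Let $Z$ be the set of local trial points of the iterations $k<k_0$ of this run. It does not depend on $v$. Draw $v$ uniformly from the unit sphere. The probability that $v$ is within $u$ of a given unit vector is at most $C_nu$, where $C_n$ depends only on $n$. For $z\in Z$, write $v_z=(z-x_0)/\|z-x_0\|$.

A point $z$ from iteration $k<k_0$ has $\|z-x_0\|\ge d_{\min}\sigma_0\beta^k>2w$. If it is within $2w$ of the segment $[x_0,x_0+Abv]$, then $\|v-v_z\|\le4w/\|z-x_0\|$. Summing over $Z$, the probability that this happens for some $z$ is at most
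\[
\frac{4C_nL}{d_{\min}A_0(1-\beta)} .
\]
Fix $A_0$ so that this is less than $\frac12$.

If $z\in B(x_0+Abv,nb)$, then $\|v-v_z\|\le2n/A$ and $Ab/2\le\|z-x_0\|\le3Ab/2$. The last condition confines $\sigma_0\beta^k$ to an interval whose endpoints have ratio $3d_{\max}/d_{\min}$. The number of $z\in Z$ that satisfy it is thus bounded in terms of $L$, $\beta$ and this ratio. Fix $A$ so large that the ball meets $Z$ with probability less than $\frac12$.

By (V3), there is then a $v$ for which $f$ vanishes on $Z$. Fix it. By induction on the evaluations, the runs on $f$ and on the zero function coincide during the iterations $k<k_0$, and they observe only zeros.

\emph{Step 3: the successive iterates.} Let $y_0=x_0,y_1,\dots,y_{\bar\jmath}$ be the distinct points among $x_0^*,\dots,x_{K_*}^*$, in order. Let $\delta_j=d_{\max}\sigma_k$, where $k$ is the first index with $x_k^*=y_j$. The sufficient decrease condition gives
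\begin{equation}\label{eq:radius}
\delta_{j+1}^2\le C_0\big(f(y_j)-f(y_{j+1})\big)\qquad(0\le j<\bar\jmath).
\end{equation}
For $j\ge1$, the point $y_j$ has a negative value, and it is a best design point when it is accepted. Since global steps return zero, $y_{j+1}$ is a local trial point of an iteration centered at $y_j$. The trust region only shrinks while its center stays fixed. Hence
\begin{equation}\label{eq:move}
\|y_{j+1}-y_j\|\le\delta_j\qquad(1\le j<\bar\jmath).
\end{equation}

Call a point $y$ \emph{inner} if $d(y)\le w/2$ and $0\le U(y)\le\ell$. For an inner point $y$, (V1) and (V2) give
\begin{equation}\label{eq:inner}
f=\mu\,(-U+\Lambda d^2/w),\qquad \mu/2\le\|\nabla f\|\le2(1+\Lambda)\mu\qquad\text{on }B(y,w/2).
\end{equation}
So inner points are not $\eps$-stationary, and it remains to prove that every $y_j$ is inner.

This is clear for $y_0$. If $y_1$ exists, then by Step~2 it is a local trial point of an iteration $k\ge k_0$ centered at $x_0$. Therefore $\|y_1-x_0\|\le d_{\max}A_0w\le b$. Since $f(y_1)<0$, property (V4), the choice of $\Lambda$ and~\eqref{eq:radius} give
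\[
d(y_1)\le w/4,\qquad 0<U(y_1)\le d_{\max}A_0w,\qquad \delta_1\le C\sqrt{\mu w}=o(w).
\]
Thus $y_1$ is inner.

Now suppose that $y_1,\dots,y_j$ are inner, with $1\le j<\bar\jmath$. If $1\le i\le j$ and $\delta_i\le w/2$, then \eqref{eq:radius}--\eqref{eq:inner} give $\delta_{i+1}\le\sqrt{C_1\mu\delta_i}\le(\delta_i+C_1\mu)/2$. By induction on $i$,
\begin{equation}\label{eq:delta}
\delta_i\le2^{1-i}\delta_1+C_1\mu=o(w)\qquad(1\le i\le j).
\end{equation}
This estimate and those below are uniform in $i$ and $j$. By~\eqref{eq:inner} and $f(y_{j+1})<0$, we have $U(y_{j+1})>0$. Since $\|\nabla U\|\le2$, we also have
\[
U(y_{j+1})\le U(y_1)+2\sum_{i=1}^j\delta_i\le d_{\max}A_0w+4\delta_1+2C_1\mu K_*\le\ell .
\]
It remains to show that $d(y_{j+1})\le w/2$.

\emph{Step 4: the iterates stay near the floor.} Let $j'$ be the last index in $\{1,\dots,j\}$ with $d(y_{j'})\le w/4$. Consider the indices $i$ with $j'<i\le j$, and let $P$ be the sum of their $\delta_i$. The function $V=\Lambda d^2/w=U+f/\mu$ measures the height above the floor, and
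\begin{equation}\label{eq:height}
V(y_{i+1})-V(y_i)\le2\delta_i-\frac{f(y_i)-f(y_{i+1})}{\mu}\le2\delta_i .
\end{equation}
In the first iteration centered at $y_i$, the global phase brings no improvement, so the local phase is run. Let $z_i$ be its first trial point, chosen after $t_i$ evaluations. At that time $f_{\min}=f(y_i)$. Moreover $f(y_{i+1})\le f(z_i)$, because $y_{i+1}$ is a best design point when it is accepted. Call $i$ \emph{uncertain} if $s_{t_i}(z_i)>\mu\delta_i$.

Suppose that $i$ is not uncertain. We have $d(y_i)>w/4\ge\delta_i$. Let $y'$ be the point at distance $\delta_i$ from $y_i$ on the segment to $\pi(y_i)$. It lies in the trust region, and $U(y')=U(y_i)$. Therefore
\[
I_{t_i}(y')=\frac{\mu\Lambda}{w}\big(2d(y_i)\delta_i-\delta_i^2\big)\ge\frac{\mu\Lambda\delta_i}{4}.
\]
By~\eqref{eq:step} and the choice of $\Lambda$, we get $I_{t_i}(z_i)\ge(\kappa\Lambda/4-R-1)\mu\delta_i\ge3\mu\delta_i$. Then \eqref{eq:height} gives $V(y_{i+1})-V(y_i)\le-\delta_i$. Writing $P_u$ for the sum of $\delta_i$ over the uncertain indices, we conclude that
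\begin{equation}\label{eq:drift}
V(y_{j+1})-V(y_{j'+1})\le3P_u-P .
\end{equation}

We now bound $P_u$. By~\eqref{eq:delta}, an index with $\delta_i>2C_1\mu$ has $\delta_i\le2^{2-i}\delta_1$. These indices contribute at most $4\delta_1$. For the others, use $\nu>2$ to fix a number $\varpi<1$ and an integer $m>N$ with $\varpi(\nu-1)(1-N/m)>1$. Put $r=\mu^\varpi$, so that $\mu=o(r)$. Group the indices $i$ according to the integer part of $r^{-1}\sum_{j'<i'<i}\delta_{i'}$. There are at most $1+P/r$ groups. Within a group, by~\eqref{eq:move}, the points $y_i$ and $z_i$ with $\delta_i\le2C_1\mu$ lie in one ball of radius $2r$. If $m$ of these indices were uncertain, Lemma~\ref{lem:var}(b) would give $\mu\le C\mu^{\varpi(\nu-1)(1-N/m)}$, which is false for small $\mu$. Hence
\[
P_u\le4\delta_1+2C_1m\mu\,(1+P/r).
\]
Since $6C_1m\mu\le r$ for small $\mu$, the right side of~\eqref{eq:drift} is at most $12\delta_1+6C_1m\mu=o(w)$. Finally, $d(y_{j'+1})\le w/4+\delta_{j'}=w/4+o(w)$. It follows that
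\[
d(y_{j+1})^2\le\big(\tfrac1{16}+o(1)\big)w^2\le\tfrac14w^2 .
\]
So $y_{j+1}$ is inner, and the induction is complete.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give
\[
K(\eps)\asymp\eps^{-2n/(n+\nu)}\qquad\text{whenever } n>2\nu>4\ \text{ and }\ L>N\,\frac{\nu-1}{\nu-2}.
\]

\section{Comparison with Other Methods}\label{sec:compare}

In this section $\nu>2$ and $n\ge1$. We first consider EGO, whose iterate is its best evaluated point.

\begin{proposition}\label{prop:ego}
For all small $\eps$, there is $f$ with $\|f\|_\Hc\le R$ on which EGO, started from the fixed initial design, needs at least $C^{-1}\eps^{-n/(\nu-1)}$ evaluations before its iterate is $\eps$-stationary.
\end{proposition}
\begin{proof}
Let $x_0$ be an initial point. Let $g$ be smooth and supported in $B(0,1)$, with $g(0)<0$ and $\nabla g(0)\ne0$. Put $f=\theta_1h^\nu g((\cdot-x_0)/(\theta h))$, where the constant $\theta_1>0$ is so small that Lemma~\ref{lem:ball} applies. For small $h$ and $t\le h^{-n}$, every evaluated point other than $x_0$ has value zero. The iterate is thus $x_0$, and $\chi(x_0)\ge h^{\nu-1}/C$. Choose $h\asymp\eps^{1/(\nu-1)}$ so that $\chi(x_0)>\eps$.
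\end{proof}

In the proof of Theorem~\ref{thm:lower}, time is lost in~\eqref{eq:delta}, where the sufficient decrease condition holds the steps to length $O(\eps)$. A polynomial model remains accurate over the larger distance $\eps^{1/(\nu-1)}$. The next result uses this fact, by combining the warm start of~\cite{vavasis} with a high-order model as in~\cite{birgin}.

\begin{proposition}\label{prop:fast}
There is a deterministic method that, given $R$ and a small $\eps$, returns an $\eps$-stationary point of any $f$ with $\|f\|_\Hc\le R$ after at most $C\eps^{-\frac{\nu}{\nu-1}\frac{n}{n+\nu}}$ evaluations.
\end{proposition}
\begin{proof}
Run $T$ steps of EGO, and let $x$ be the best point. By Lemma~\ref{lem:gap}, its optimality gap is at most $CT^{-\nu/n}$. Then repeat the following round, with a fixed $r\le1$.

The box $W=\Omega\cap(x+[-r,r]^n)$ has sides between $r$ and $2r$. Interpolate $f$ by $p\in\Pi$ at the affine image in $W$ of a fixed unisolvent set of $N$ points of the unit cube. By Lemma~\ref{lem:sob}(a), $|f-p|+r\|\nabla(f-p)\|\le C_2r^\nu$ on $W$ for some constant $C_2$. Choose $r$ so that $C_2r^{\nu-1}=\eps/8$. Let $y$ minimize $p(y)+\frac\eps2\|y-x\|$ over $W$. If $\|y-x\|<r$, then $W$ and $\Omega$ coincide near $y$. The optimality of $y$ gives $\chi(y)\le\eps/2+\eps/8$, and we return $y$. Otherwise $f(y)\le f(x)-\eps r/4$, and we replace $x$ by $y$.

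There are at most $1+CT^{-\nu/n}\eps^{-\nu/(\nu-1)}$ rounds, each with $N$ evaluations. Balancing this number with $T$ gives the claim.
\end{proof}

Table~\ref{tab:exp} shows the resulting exponents for the smoothness used in~\cite{trego}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|ccc|}
\hline
& $n=5$ & $n=10$ & $n=20$\\
\hline
EGO (lower bound) & $10/3$ & $20/3$ & $40/3$\\
TREGO, best fixed tuning (exact exponent) & $4/3$ & $8/5$ & $16/9$\\
Method of Proposition~\ref{prop:fast} (upper bound) & $10/9$ & $4/3$ & $40/27$\\
\hline
\end{tabular}
\caption{Exponent of $1/\eps$ in the worst-case number of evaluations, for $\nu=5/2$.}\label{tab:exp}
\end{table}

\section{Conclusions and perspectives}\label{sec:conc}

For a fixed Mat\'ern prior with $n\ge2\nu>4$ and a quadratic forcing function, the best complexity exponent that TREGO can guarantee on an RKHS ball is $2n/(n+\nu)$. It is attained with sufficiently many local steps. No fixed choice of the initial design, the initial radius, the expansion and contraction factors or the ratio of global to local steps improves on it.

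Several cases are not settled here.
\begin{itemize}
\item The lower bound holds for every $L$, but the upper bound does not cover small values such as $L=1$ or $L=4$, which are used in~\cite{trego}. The obstacle is that a successful global step may move the trust region before the local steps have learned the gradient.
\item For $n<2\nu$ we prove only the upper bound. The space $\Hc$ then has more than $n$ derivatives, and the ratio $q$ in our construction exceeds $1$ by a power of $1/\lambda$. We do not know the exact exponent in this range.
\item Estimated hyperparameters, tensor-product kernels and inexact maximization of EI are not covered.
\item Proposition~\ref{prop:fast} suggests using a forcing function of order higher than two when $\nu>2$. Whether this alone lowers the exponent of TREGO is open.
\end{itemize}

\end{document}
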